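\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{corol}[prop]{Corollary}

\begin{document}

\title{A short proof of the equilibrium interval in a Bertrand insurance
market with a Value at Risk constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varga and \'Agoston showed that a Value at Risk capital requirement can
produce a continuum of equilibrium premiums in a Bertrand insurance market.
We give a shorter proof in the same model: equal and fixed capital, demand
$\alpha^2/P^2$, normally approximated claims and a prohibitive penalty for
breaching the requirement. Divided by the square root of the number of
policies, the requirement becomes a lower bound on an increasing function of
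the premium. This observation replaces the quadratic formula, the analysis of
the minimum premium curve and the graphical step of the original proof. When a
company serving the whole market at the net premium would breach the
requirement, it also gives a necessary and sufficient condition for a
continuum of symmetric equilibria, which is weaker than the original
sufficient condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Solvency II obliges a European insurer to hold enough capital to meet one
year's claims with probability 99.5\%. A rule of this kind affects price
competition. A company that undercuts its rivals attracts all their customers,
and its capital may be too small to carry them.

\citet{VA} built a Bertrand model around this effect; see also their paper in
Hungarian \citep{VAhu}. Their central result is Proposition 6 of the English
paper, to which all our comparisons refer. Let $P_U$ be the premium at which
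one company can just carry the whole market, and $P_L$ the premium at which
each of $I$ equal companies can just carry its share. Suppose that $P_U$
exceeds the net premium $qK$, and that demand meets the minimum premium
requirement (MPR) curve on its increasing part. Then the symmetric equilibrium
premiums fill the interval $[\max(qK,P_L),P_U]$, and this interval has
positive length. The objective of this note is a simpler proof of that result.

Intervals of Bertrand equilibria have a long history. \citet{Dastidar} found
them for firms with strictly convex costs that must serve all demand.
\citet{RoyChowdhury} obtained one when capacity can be exceeded at a cost, and
\citet{EdwardsRoutledge} characterized existence and uniqueness for convex
costs and general sharing rules. In insurance, \citet{Polborn} and
\citet{Wambach} derived positive profits from risk aversion and uncertain
claims. The comparison of staying out, sharing the market and undercutting is
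standard in this literature. Varga and \'Agoston use it, and so do we.

The work specific to this model is to find where the capital requirement
holds and to show that $P_L<P_U$. Varga and \'Agoston solve the requirement
for the premium. The resulting MPR curve first rises and then falls. They
locate its peak, intersect it with demand by the quadratic formula, and infer
$P_L<P_U$ from the position of the curves. The dependence on $I$ takes a
further graphical argument and the differentiation of a radical.

Our contribution is to work instead with the expected surplus divided by the
square root of the number of policies. Up to a constant factor this is the
familiar safety-first ratio of \citet{Roy}. Along the demand curve it is a sum
of two increasing functions of the premium, and sharing the market among $k$
companies multiplies one of them by $\sqrt k$ and divides the other by
$\sqrt k$. Both thresholds therefore exist by monotonicity, and a one-line
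identity orders them. The proof needs no derivative, formula for the roots or
figure. It treats both parts of the MPR curve at once and, for $P_U>qK$, gives
the exact condition for a continuum. Capital is fixed throughout; we do not
revisit the models with endogenous capital in \citet{VA}.

Section \ref{sec:mod} sets out the model and the monotone form of the
requirement. Section \ref{sec:main} proves the main result. The rest of
Section \ref{sec:short} derives related results from the same formula, and
Section \ref{sec:conc} concludes.

\section{Model}\label{sec:mod}

The model is that of \citet{VA}. Customers independently lose $K>0$ with
probability $q\in(0,1)$. Write
\[
m=qK,\qquad s=\phi\sqrt{q(1-q)}\,K,\qquad \phi=\Phi^{-1}(0.995),
\]
where $\Phi$ is the standard normal distribution function. Thus $m$ is the net
premium.

There are $I\ge2$ companies, each with capital $C>0$. They simultaneously
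quote positive premiums for full coverage. The cheapest companies share demand
equally and must serve it. Demand is $D(P)=\alpha^2/P^2$ for $P\ge m$, where
$\alpha>0$. Below $m$ we need only that it is positive. The technical result
of the whole market is
\[
T(P)=D(P)(P-m).
\]

Under the normal approximation, a company with $n$ policies at premium $P$
meets the capital requirement when
\begin{equation}\label{eq:req}
s\sqrt n\le C+n(P-m).
\end{equation}
Its expected profit is $n(P-m)-rC$, less a penalty $A$ if \eqref{eq:req}
fails. The interest $rC$ is sunk, so we work with the \emph{gain}, which is
expected profit plus $rC$. Selling nothing gives gain $0$. As in \citet{VA},
the penalty is prohibitive: a company that pays it has negative gain.

For $P>0$ and $k\ge1$ define
\begin{equation}\label{eq:Z}
u(P)=\frac{CP}{\alpha},\qquad
v(P)=\alpha\Bigl(1-\frac mP\Bigr),\qquad
Z_k(P)=\sqrt k\,u(P)+\frac{v(P)}{\sqrt k}.
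\end{equation}

\begin{prop}\label{prop:gain}
The function $Z_k$ is strictly increasing and takes the value $s$ at exactly
one premium $p_k$. A company that is one of exactly $k$ cheapest companies, at
premium $P$, has gain $T(P)/k\ge0$ if $P\ge\max(m,p_k)$, and negative gain
otherwise.
\end{prop}

\begin{proof}
Both $u$ and $v$ are continuous and strictly increasing, and $Z_k$ runs from
$-\infty$ to $+\infty$. This gives $p_k$. If $P<m$, every policy makes an
expected loss. If $P\ge m$, the company sells $n=\alpha^2/(kP^2)$ policies,
and \eqref{eq:req} divided by $\sqrt n$ reads
\[
s\le\frac{C}{\sqrt n}+\sqrt n\,(P-m)=Z_k(P).
\]
So the company avoids the penalty exactly when $P\ge p_k$.
\end{proof}

Put $P_U=p_1$, $P_L=p_I$ and $n_U=\alpha^2/P_U^2$. These are the quantities of
\citet{VA}, because $Z_k(P)=s$ says that \eqref{eq:req} binds at
$n=\alpha^2/(kP^2)$. Appendix A recovers their closed forms. In this notation,
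their condition for demand to meet the MPR curve on its increasing part is
$n_U<4C^2/s^2$, that is,
\begin{equation}\label{eq:old}
s\sqrt{n_U}<2C.
\end{equation}

\section{Short term equilibrium under the capital requirement}\label{sec:short}

\subsection{The interval of equilibrium premiums}\label{sec:main}

\begin{prop}[Main result]\label{prop:main}
Let $P_U>m$. The profile in which all companies quote $P$ is a Nash
equilibrium if and only if
\[
\max(m,P_L)\le P\le P_U.
\]
These premiums form an interval of positive length if and only if
\begin{equation}\label{eq:new}
s\sqrt{n_U}<(1+\sqrt I\,)\,C.
\end{equation}
In particular, \eqref{eq:old} gives a continuum of symmetric equilibria for
every $I\ge2$.
\end{prop}

\begin{proof}
Let all companies quote $P$, and apply Proposition \ref{prop:gain}. A company
that raises its premium gains $0$. This is no improvement exactly when
$P\ge\max(m,P_L)$, and then its present gain is $T(P)/I\ge0$. Assume so, and
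consider undercutting. If $P\le P_U$, every lower premium gives a negative
gain. If $P>P_U$, premiums just below $P$ give gains tending to $T(P)$, which
exceeds $T(P)/I$ because $P>m$. This proves the first statement.

At $P_U$ we have $u=C/\sqrt{n_U}$ and $v=s-u$, so
\begin{equation}\label{eq:id}
Z_k(P_U)-s=\Bigl(1-\frac1{\sqrt k}\Bigr)
\Bigl(\frac{(1+\sqrt k\,)\,C}{\sqrt{n_U}}-s\Bigr).
\end{equation}
Since $Z_I$ is strictly increasing, $P_L<P_U$ holds exactly when
$Z_I(P_U)>s$. By \eqref{eq:id} this is \eqref{eq:new}. Finally, \eqref{eq:old}
implies \eqref{eq:new} because $1+\sqrt I>2$.
\end{proof}

This completes the proof of Proposition 6 of \citet{VA}, including the
exclusion of all common premiums outside the interval.

\begin{remark}\label{rem:example}
Varga and \'Agoston note in their Remark 13 that a continuum also appears on
the decreasing part of the MPR curve once $I$ is large. Condition
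\eqref{eq:new} says how large. For $q=0.1$, $K=100$, $\alpha=110$ and $C=120$
we get $P_U\approx20.12$ and $s\sqrt{n_U}/C\approx3.52$. So \eqref{eq:old}
fails, and a continuum of symmetric equilibria exists exactly when $I\ge7$.
\end{remark}

\subsection{Number of companies and level of capital}\label{sec:comp}

Formula \eqref{eq:Z} also shows how the thresholds move. Parts (a) and (b)
below are Propositions 9 and 8 of \citet{VA}. For (b) they give a graphical
argument and omit the algebraic proof.

\begin{prop}\label{prop:comp}
\leavevmode
\begin{itemize}
\item[(a)] If a fixed total capital is divided equally among the companies,
then $P_U$ and $P_L$ strictly increase with $I$.
\item[(b)] If the capital of each company is fixed and \eqref{eq:old} holds,
then $P_U$ does not depend on $I$, and $P_L$ strictly decreases with $I$.
\item[(c)] For fixed $I$, both $P_U$ and $P_L$ strictly decrease with $C$ and
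strictly increase with $\phi$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Define $u$ with the total capital. Each company then has $u/I$ in place of
$u$, so $P_U$ and $P_L$ solve, respectively,
\[
\frac{u(P)}{I}+v(P)=s
\qquad\text{and}\qquad
u(P)+v(P)=s\sqrt I.
\]
Both left sides increase with $P$. Raising $I$ lowers the first left side and
raises the second right side, so both solutions increase.

(b) The function $Z_1$ does not involve $I$. Let $1\le k<j$. By \eqref{eq:old}
we have $v(P_U)<s/2$, and by \eqref{eq:id} we have $p_k\le P_U$. Hence
$v(p_k)<s/2$. The two terms $a=\sqrt k\,u(p_k)>0$ and $b=v(p_k)/\sqrt k<s/2$
add up to $s$, so $a>b$. With $t=\sqrt{j/k}>1$,
\[
Z_j(p_k)-s=(t-1)(a-b/t)>0,
\]
and therefore $p_j<p_k$.

(c) The function $Z_k$ increases with $C$ and does not involve $\phi$, while
$s$ increases with $\phi$.
\end{proof}

\subsection{The market with a single seller}\label{sec:single}

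If $P_L>P_U>m$, Proposition \ref{prop:main} leaves no symmetric equilibrium.
The next statement contains Proposition 14 of \citet{VA}.

\begin{prop}\label{prop:single}
Let $P_L>P_U>m$. If $P_U\ge2m$, the pure Nash equilibria are exactly the
profiles in which one company quotes $P_U$ and all others quote more. If
$P_U<2m$, there is no pure Nash equilibrium.
\end{prop}

\begin{proof}
By \eqref{eq:id}, $P_L>P_U$ means $s\sqrt{n_U}>(1+\sqrt I\,)C$. Hence
$p_k>P_U$ for all $2\le k\le I$.

In an equilibrium, let $P$ be the lowest premium and let $k$ companies quote
it. Every company can secure gain $0$, so $P\ge p_k\ge P_U$. Some company
gains at most $T(P)/2$, and if $P>P_U$ it would do better by undercutting
slightly. Thus $P=P_U$ and $k=1$.

In such a profile, a rival that matches or undercuts the seller has negative
gain, and so does the seller if it cuts its premium. If the seller raises its
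premium to $P'$, it gains at most $T(P')$, with equality for $P'$ close to
$P_U$. On $[m,\infty)$ we have $T(P)=\alpha^2(x-mx^2)$ with $x=1/P$, so $T$
strictly increases up to $2m$ and strictly decreases afterwards. Raising the
premium is therefore unprofitable exactly when $P_U\ge2m$.
\end{proof}

\subsection{Unequal capital levels}\label{sec:asym}

Write $P_U(C)$ and $P_L(C)$ for the thresholds of a company with capital $C$.
The following extends Proposition 24 of \citet{VA} from two companies to any
number.

\begin{corol}
Let the companies have positive capitals, with minimum $C_{\min}$ and maximum
$C_{\max}$, and let $P_U(C_{\max})>m$. A common premium $P$ is a Nash
equilibrium if and only if
\[
\max\bigl(m,P_L(C_{\min})\bigr)\le P\le P_U(C_{\max}).
\]
\end{corol}

\begin{proof}
By Proposition \ref{prop:comp}(c), $P_U(C_i)>m$ for every company $i$. The
first paragraph of the proof of Proposition \ref{prop:main} considers one
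company at a time. It shows that company $i$ has no profitable deviation
exactly when $\max(m,P_L(C_i))\le P\le P_U(C_i)$. Intersect these intervals
and use Proposition \ref{prop:comp}(c) again.
\end{proof}

\section{Conclusion}\label{sec:conc}

With demand $\alpha^2/P^2$, a company holding a $k$th of the market at a
premium $P\ge m$ meets the capital requirement exactly when
$\sqrt k\,u(P)+v(P)/\sqrt k\ge s$. The equilibrium interval of Varga and
\'Agoston follows from this inequality and the usual undercutting argument.
For $P_U>m$, the exact condition for a continuum is their condition with the
constant $2$ replaced by $1+\sqrt I$.

The argument uses the form of demand and the normal approximation. For other
demand curves the ratio need not be monotone in the premium, and the premiums
that meet the requirement need not form a half-line.

\section*{Appendix A}

This appendix only matches our notation with that of \citet{VA}; no proof
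above depends on it.

Put $a=\alpha/\sqrt k$ and $y=a/P$. The equation $Z_k(P)=s$ becomes
$my^2+(s-a)y-C=0$, and its positive root gives
\[
p_k=\frac{2am}{a-s+\sqrt{(s-a)^2+4mC}}.
\]
For $k=1$ and $k=I$ these are their formulas for $P_U$ and $P_L$.

Solving \eqref{eq:req} for the premium gives their curve
$\mathrm{MPR}(n)=m+sz-Cz^2$, where $z=1/\sqrt n$. This parabola peaks at
$z=s/(2C)$. So $n_U$ lies to the left of the peak, on the increasing part of
the curve, exactly when \eqref{eq:old} holds.

\begin{thebibliography}{9}

\bibitem[Dastidar(1995)]{Dastidar}
Dastidar, K.~G. (1995). On the existence of pure strategy Bertrand
equilibrium. \emph{Economic Theory} 5, 19--32.

\bibitem[Edwards and Routledge(2023)]{EdwardsRoutledge}
Edwards, R.~A. and Routledge, R.~R. (2023). Existence and uniqueness of Nash
equilibrium in discontinuous Bertrand games: a complete characterization.
\emph{International Journal of Game Theory} 52, 569--586.

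\bibitem[Polborn(1998)]{Polborn}
Polborn, M.~K. (1998). A model of an oligopoly in an insurance market.
\emph{The Geneva Papers on Risk and Insurance Theory} 23, 41--48.

\bibitem[Roy(1952)]{Roy}
Roy, A.~D. (1952). Safety first and the holding of assets.
\emph{Econometrica} 20, 431--449.

\bibitem[Roy Chowdhury(2008)]{RoyChowdhury}
Roy Chowdhury, P. (2008). Bertrand competition with non-rigid capacity
constraints. MPRA Paper 9172.

\bibitem[Varga and \'Agoston(2024a)]{VA}
Varga, V. and \'Agoston, K.~Cs. (2024a). Bertrand oligopoly in insurance
markets with Value at Risk constraints. arXiv preprint, April 2024.

\bibitem[Varga and \'Agoston(2024b)]{VAhu}
Varga, V. and \'Agoston, K.~Cs. (2024b). A biztos\'it\'asi piac modellez\'ese
t\H{o}kek\"ovetelm\'eny korl\'at mellett. \emph{Szigma} 55(2--3).

\bibitem[Wambach(1999)]{Wambach}
Wambach, A. (1999). Bertrand competition under cost uncertainty.
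\emph{International Journal of Industrial Organization} 17, 941--951.

\end{thebibliography}

\end{document}
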